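# Extensive sequential memory lifetime with weak synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of noisy saturating neurons can buffer a sequence for a time of order $N/\log N$, but it needs synapses as strong as $1/\log N$. Cortical neurons instead receive many weak synapses. We determine the order of the longest lifetime over all discrete-time networks in which each neuron receives at most $K$ synapses of strength at most $w$. The noise is independent and Gaussian with fixed variance. Thresholds, input weights and the initial state may be chosen freely, and the decoder may be nonlinear. For $\log^2N\le K\le N$ and $C/K\le w\le1/\sqrt K$, where $C$ is a constant, the optimal lifetime is of order
$$NKw^2\log\Big(1+\frac1{Kw^2}\Big).$$
In this range, memory is extensive exactly when $w$ is of order $1/\sqrt K$, the scaling of balanced networks. Layered feedforward networks are limited to $O(Nw+\log N)$. The optimum is attained with weights in $\{0,\pm w\}$. For $K=N$ and $w=1/\sqrt N$, the network recalls its last $cN$ inputs throughout an exponentially long run, with high probability, even if an adversary overwrites $cN$ neurons at every step.

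## 1 Introduction

To process a sequence, a neural circuit must keep its recent inputs available while new ones arrive. How far back such a buffer can reach depends on noise, on saturation and on connectivity. Linear networks were analyzed by White et al. (2004) and Ganguli et al. (2008). The latter found that keeping $N$ neurons within their linear range limits the lifetime to order $\sqrt N$. Toyoizumi (2012) showed that saturation can be used to remove noise, and obtained order $N/\log N$ from a synfire chain. He asked what the fundamental limit is and which network structure attains it.

His chain has $n\sim\log N$ neurons per layer and synapses of strength $1/n$, so a few presynaptic cells decide the state of each neuron. If synapses are no stronger than $w$, a layer needs about $1/w$ neurons to drive the next one, and the chain has only about $Nw$ layers. This matters because a cortical neuron has a large number $K$ of inputs. The usual scalings of their strength are $w\sim1/K$ and the balanced scaling $w\sim1/\sqrt K$ (van Vreeswijk and Sompolinsky, 1996), which has been observed approximately in cultured networks (Barral and Reyes, 2016). At $w=1/\sqrt N$, the lifetime of the chain falls back to $\sqrt N$.

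In this paper we find the limit for all architectures, in the discrete-time model with free thresholds, a prepared initial state and an unrestricted decoder. Put $\nu=Kw^2$. Between the two scalings above, and provided $K$ is not too small, the optimal lifetime per neuron is of order $\nu\log(1+1/\nu)$. A dense network with weights $1/\sqrt N$ can therefore have a lifetime of order $N$. The optimal network lets many signals share the same synapses and corrects the resulting crosstalk.

## 2 Result

### 2.1 The memory lifetime of networks with bounded synapses

We use the neurons of Toyoizumi (2012), with general weights and with thresholds:
$$r_i(t+1)=\phi\big(h_i(t)+\sigma\xi_i(t+1)\big),\qquad h(t)=Wr(t)+vs(t)+b. \tag{1}$$
Here $s(t)=\pm1$ is the input, the $\xi_i(t)$ are independent standard Gaussians, and $\sigma>0$. The function $\phi$ is odd, nondecreasing and concave on $(0,\infty)$, with $0\le1-\phi(x)=O(1/x)$ as $x\to\infty$. Examples are $\tanh$, the sign function and the ramp
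$$\operatorname{sat}(x)=\max(-1,\min(1,x)).$$
Each row of $W$ has at most $K$ nonzero entries, and $|w_{ij}|\le w$. The vectors $v$, $b$ and $r(0)\in[-1,1]^N$ are unrestricted.

We say that the lifetime is at least $L$ if, for independent fair inputs and at some time $t\ge L$, each of $s(t-1),\dots,s(t-L)$ can be estimated from $r(t)$ with success probability at least $0.9$. Let $L^*(N,K,w)$ be the largest lifetime of any such network. This lenient definition strengthens the upper bound. Our construction meets a much stricter requirement.

Throughout, $c$ and $C$ denote positive constants depending only on $\phi$ and $\sigma$. Norms are Euclidean or operator norms, and
$$\nu=Kw^2,\qquad H=K\sqrt\nu=K^{3/2}w.$$

**Theorem 1.** *There are $c,C>0$ such that, whenever*
$$2\le K\le N,\qquad C/K\le w\le1/\sqrt K,\qquad H\ge C\log N, \tag{2}$$
*we have*
$$cN\nu\log(1+1/\nu)\le L^*(N,K,w)\le CN\nu\log(1+1/\nu).$$

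The last condition in (2) follows from the others if $K\ge\log^2N$. At $w=1/\sqrt K$ it asks only for $K\ge C\log N$.

**Theorem 2.** *Under (2), there are a network with weights in $\{0,\pm w\}$ and at most $K$ synapses per neuron, an initial state, and an integer $L\ge cN\nu\log(1+1/\nu)$ with the following property. For every input sequence, with probability at least $1-e^{-cH}$, a decoder given $t$ and $r(t)$ recovers all of the last $L$ inputs at every time $L\le t\le e^{cH}$. This remains true if, at each step, an adversary replaces the activities of any $cH$ neurons by arbitrary values in $[-1,1]$.*

The formula has a simple interpretation. Divide $K$ neurons into $k$ pools, and let all pools project to a common relay population of $K$ neurons through synapses of random sign. One pool gives a relay neuron an input of size $wK/k$. If the relay projects back with the same signs, these contributions add coherently, and the gain of the round trip is about $(Kw)^2/k$. Thus $k\sim K\nu$ signals can be sustained. A pool has about $1/\nu$ neurons, so its mean activity can carry about $\log(1/\nu)$ bits. The difficulty is that the signals interfere, and the interference depends on the stored data. We will correct it as an arbitrary error of small norm.

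Let $\mu(x)=\mathbb E\,\phi(x+\sigma\xi)$ and $g=\mu'(0)$. The derivative $\mu'$ is the convolution of a symmetric unimodal measure with a Gaussian. Hence $\mu$ is smooth, odd and concave on $[0,\infty)$, and
$$0<\mu'\le g,\qquad|\mu(x)-gx|\le C\min(|x|,|x|^3),\qquad|\mu(x)-\operatorname{sgn}x|\le C/|x|. \tag{3}$$
Applying scalar functions coordinatewise, we write (1) as
$$r(t+1)=\mu(h(t))+\zeta(t). \tag{4}$$
Given the past, the coordinates of $\zeta(t)$ are independent and centered, and each lies in an interval of length 2.

### 2.2 No architecture can exceed the bound

We prove the upper bound in Theorem 1. An observer will receive a few noisy messages, each of which roughly halves its uncertainty about the network. Put $S=N\nu$, so that $\sum w_{ij}^2\le S$ and $1\le S\le N$. Let $T=\lceil\log_2(1+1/\nu)\rceil$, and assume $L>T+1$, since otherwise we are done.

Shift time so that the state being read is $r(T+1)$. Condition on $s(0),\dots,s(T)$, and let $X$ be the preceding $L-T-1$ inputs.

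Take a singular value decomposition $W=\sum\lambda_i\mathbf u_i\mathbf v_i^{\top}$. Let $\lambda_1,\dots,\lambda_d$ be the singular values exceeding $1/(2g)$, so $d\le4g^2S$. Let $W_2$ be the sum of the remaining terms. Set
$$D_j=2^{-j}N+2g^2S,\qquad\rho_j^2=\frac{D_j}{16g^4S}.$$
Starting from $\hat\mu_0=0$, define for $0\le j<T$
$$e_j=r(j+1)-\hat\mu_j,\qquad Y_{j,i}=\lambda_i\,\mathbf v_i\cdot e_j+\rho_j\xi'_{j,i}\quad(i\le d),$$
$$\hat h(j+1)=W\hat\mu_j+\sum_{i\le d}Y_{j,i}\mathbf u_i+vs(j+1)+b,\qquad\hat\mu_{j+1}=\mu(\hat h(j+1)),$$
where the $\xi'_{j,i}$ are fresh standard Gaussians. The estimates are functions of the messages $Y$.

We claim that $\mathbb E\|\mu(h(j))-\hat\mu_j\|^2\le D_j$. This holds for $j=0$. If it holds for $j$, the properties of $\zeta(j)$ give $\mathbb E\|W_2e_j\|^2\le D_j/(4g^2)+S$. Therefore
$$\mathbb E\|h(j+1)-\hat h(j+1)\|^2=\mathbb E\|W_2e_j\|^2+d\rho_j^2\le\frac{D_j}{2g^2}+S=\frac{D_{j+1}}{g^2},$$
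and the claim follows because $\mu$ is $g$-Lipschitz.

Next, $\sum_{i\le d}\mathbb E(\mathbf v_i\cdot e_j)^2\le D_j+d\le3D_j$. The Gaussian maximum entropy bound and the inequality $\log(1+xy)\le x+y$ give
$$I(X;Y_j\mid Y_0,\dots,Y_{j-1})\le\frac12\sum_{i\le d}\log\Big(1+\frac{\lambda_i^2\,\mathbb E(\mathbf v_i\cdot e_j)^2}{\rho_j^2}\Big)\le\frac12\Big(S+\frac{3D_j}{\rho_j^2}\Big)\le CS.$$
Finally, $r(T+1)$ is a function of $h(T)+\sigma\xi(T+1)$, so
$$I(X;r(T+1)\mid Y)\le\frac{\mathbb E\|h(T)-\hat h(T)\|^2}{2\sigma^2}\le CS.$$
The chain rule yields $I(X;r(T+1))\le CS(T+1)$. After averaging over the conditioned inputs, Fano's inequality bounds this information below by $c(L-T-1)$. Hence $L\le CN\nu\log(1+1/\nu)$. ∎

### 2.3 Weak synapses can transmit many signals in superposition

We use two standard facts about random matrices. Let $A$ have $n\ge k$ independent, identically distributed, centered rows in $\mathbb R^k$, with subgaussian norm bounded by an absolute constant. Each of the following holds with probability at least $0.9$.

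- **(R1)** $\|A^\top A-\mathbb EA^\top A\|\le C\sqrt{kn}$.
- **(R2)** If the rows are isotropic and $0<\theta<1$ is given, every submatrix with at most $\theta n$ rows has norm at most $C(\sqrt k+\theta^{1/4}\sqrt n)$.

These follow from Theorem 5.39 and Remark 5.40 of Vershynin (2012), with a union bound over sets of rows for (R2). We also use that the uniform measure on $[-\sqrt3,\sqrt3]^k$ satisfies the Poincaré inequality and Gaussian concentration for Lipschitz functions, with absolute constants (Ledoux, 2001).

**Lemma 3.** *Let $M$ be a $k\times k$ matrix with $\|M\|\le1$. Let $0<\varepsilon\le1/2$ and $n\ge k/\varepsilon^2$. There are an $n\times k$ matrix $A$ and a $k\times n$ matrix $R$ with*
$$|A_{ja}|\le2,\qquad|R_{aj}|\le\frac2{\varepsilon n},\qquad\|R\|\le\frac C{\sqrt n},$$
*such that*
$$\|R\mu(Ax)-gMx\|\le C\varepsilon\|x\|\qquad\text{for all }\|x\|\le\varepsilon^3.$$
*If $M=I$, then also $|R_{aj}|\le2/n$.*

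*Proof.* Draw the rows $A_j$ uniformly from $[-\sqrt3,\sqrt3]^k$. Let $\tilde A_j$ be $MA_j$ with each coordinate clipped to $[-2/\varepsilon,2/\varepsilon]$, and let $R$ have columns $\tilde A_j/n$. The entry bounds follow.

For a unit vector $y$, put $f(A_j)=y\cdot(MA_j-\tilde A_j)$. This function is odd, so the Poincaré and Chebyshev inequalities give
$$\mathbb Ef^2\le C\sum_ay_a^2\,\mathbb P\big(|(MA_j)_a|>2/\varepsilon\big)\le C\varepsilon^2.$$
By Cauchy–Schwarz, $\|\mathbb E\tilde A_jA_j^\top-M\|\le C\varepsilon$. Moreover, $y\cdot\tilde A_j$ is an odd 1-Lipschitz function of $A_j$. Thus (R1) applies to the rows $(A_j,\tilde A_j)$ and gives
$$\|A\|\le C\sqrt n,\qquad\|R\|\le C/\sqrt n,\qquad\|RA-M\|\le C\varepsilon.$$
Fix an outcome for which (R2) also holds with $\theta=\varepsilon^4$.

The $\lfloor\varepsilon^4n\rfloor$ largest coordinates of $Ax$ then have total norm at most $C\varepsilon\sqrt n\|x\|$. Every other coordinate has modulus at most $C\|x\|/\varepsilon^2\le C\varepsilon$. Apply the linear bound in (3) to the first group and the cubic bound to the second. This gives $\|\mu(Ax)-gAx\|\le C\varepsilon\sqrt n\|x\|$, and multiplication by $R$ finishes the proof. ∎

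From here through Section 2.5, we treat (4) as a deterministic recursion with $r(t)\in[-1,1]^N$. The network will be divided into *populations*, each with a designated subspace of its activity space. Call $\zeta$ *admissible* if, at every step, its projection onto each of these subspaces has squared norm at most $H$.

**Stages.** A stage has a dimension $k$, a precision $\varepsilon$, an amplitude $\rho\le\varepsilon^3/3$ and a size $n\ge k/\varepsilon^2$. It consists of two populations:

- a *relay* of $n$ neurons, whose subspace is the row space of $R$;
- a collection of $k$ *pools* of $p=\lfloor n/k\rfloor$ neurons each, whose subspace is spanned by the pool indicators.

We put $u=\sqrt{H/n}$ and will always arrange that
$$u\le\varepsilon\rho. \tag{5}$$

The input to a stage is a vector $z$ with $\|z\|\le3\sqrt k$. Its coordinates are linear functions of disjoint sets of neurons, with coefficients of modulus at most $\kappa$, and may also contain a multiple of $s$. The relay receives $\rho Az/\sqrt k$. By Lemma 3, one step later
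$$\hat y=\frac{\sqrt k}{g\rho}R\,r_{\rm relay}\qquad\text{satisfies}\qquad\|\hat y-Mz\|\le C\varepsilon\sqrt k.$$
The disturbance of the pool means has norm at most $\sqrt{H/p}\le u\sqrt{2k}$. We use the pools in two ways.

In a *linear stage*, $M=I$ and pool $a$ receives $\rho\hat y_a$. The output is the vector of pool means divided by $g\rho$. It equals
$$\psi(z)+e,\qquad\psi(z)=\frac{\mu(\rho z)}{g\rho},\qquad\|e\|\le C\varepsilon\sqrt k. \tag{6}$$
The function $\psi$ is 1-Lipschitz and moves each point of $[-2,2]$ by at most $C\rho^2$.

A *ramp stage* approximates $\operatorname{sat}(Mz+b'+v's)$ for a matrix of bounded norm. We apply Lemma 3 to a constant multiple of $M$ and rescale $\hat y$. Neuron $i$ of pool $a$ receives
$$\varepsilon^{-2}(\hat y_a+b'_a+v'_as-\vartheta_i),\qquad\vartheta_i=-1+\frac{2i-1}p,$$
and the output is the vector of pool means. For any real $y$, the average of $\operatorname{sgn}(y-\vartheta_i)$ is within $2/p$ of $\operatorname{sat}(y)$. Only a fraction $O(\varepsilon)$ of the $\vartheta_i$ lie within $\varepsilon$ of $y$. For the others, (3) replaces $\mu$ by the sign with error $O(\varepsilon)$. The output is therefore within $C\varepsilon\sqrt k$ of its target.

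Each stage takes two time steps. Up to constant factors, its weights obey the following bounds.

| Stage | Synapses onto relay | Synapses onto pools | Coefficient $\kappa$ of output |
|---|---|---|---|
| Linear | $\rho\kappa/\sqrt k$ | $\sqrt k/n$ | $k/(\rho n)$ |
| Ramp | $\rho\kappa/\sqrt k$ | $\sqrt k/(\rho\varepsilon^3n)$ | $k/n$ |

### 2.4 A buffer that corrects arbitrary small errors

A stage controls only the norm of its error, so a few coordinates may be completely wrong. No stored bit or control signal can be entrusted to a few coordinates. We therefore store bits in codewords and address them with a distributed pointer.

Consider $G\ge2$ *modules* arranged in a cycle. Each holds a vector, and $\|\cdot\|_*$ denotes the largest norm over the modules. A *layer* replaces the vector in each module by $\operatorname{sat}(Mz+b'+v's)$. Here $z$ joins the vectors of that module and its predecessor, and $\|M\|\le C$. A *circuit* is a composition of layers, and its width is the largest dimension in one module. Each layer is $C$-Lipschitz in $\|\cdot\|_*$. In this subsection all constants are absolute.

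**Lemma 4.** *For every sufficiently large even $q$, there are a set $\mathcal X$ of $\pm1$ states, a state $x_0\in\mathcal X$, and circuits $\mathcal U,\mathcal D$ of depth at most $C$ and width at most $Cq$, such that:*

1. *The update $\mathcal U(\cdot,s)$ maps $\mathcal X$ into itself and uses $s$ only in its first layer. For each $j$, the state after $j$ updates from $x_0$ determines the last $\min(j,\lfloor cGq\rfloor)$ inputs.*
2. *The correction $\mathcal D$ does not use $s$. If $x\in\mathcal X$ and $\|y-x\|_*\le c\sqrt q$, then $\|\mathcal D(y)-x\|_*\le\frac12\|y-x\|_*$.*

*Proof.* The AND of $j$ signs is $\operatorname{sat}(\sum x_i-j+1)$. The tests $\operatorname{sat}(\pm2x-1)$ identify a value in $\{0,\pm1\}$. Hence any Boolean function of boundedly many such values has a ramp circuit of bounded size. Many of these can run in parallel with bounded matrix norms, provided each variable is used boundedly often.

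*The code.* There are constants $\Delta$ and $\gamma>0$ such that, for every large even $q$, some simple bipartite graph has the following properties. It has $q$ coordinates of degree $\Delta$ and $q/2$ checks of degree $2\Delta$. Every set $E$ of at most $\gamma q$ coordinates has at least $\frac{31}{32}\Delta|E|$ neighbors (Sipser and Spielman, 1996; Richardson and Urbanke, 2008, Chapter 8). Codewords are the sign vectors whose product over every check is 1. Under coordinatewise multiplication they form a binary vector space of dimension at least $q/2$.

To correct $y$ toward a codeword $x$, first apply $\operatorname{sat}(2y)$. The set $E$ of coordinates not exactly equal to those of $x$ then has size at most $4\|y-x\|^2\le\gamma q/2$. In a decoding round, each check sends to each of its coordinates the product of the others. This is computed by a ramp circuit, so it is exact on signs and always lies in $[-1,1]$. A coordinate becomes the ramp of $2/\Delta$ times the sum it receives. It is exactly right unless more than $\Delta/4$ of its checks contain some other member of $E$.

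By expansion, at most $\Delta|E|/16$ edges join $E$ to checks containing two or more members of $E$. So at most $|E|/4$ members of $E$ remain wrong. If $F$ is any set of at most $|E|$ newly wrong coordinates, expansion of $E\cup F$ gives
$$\tfrac{31}{32}(|E|+|F|)\le|E|+\tfrac34|F|,$$
so $|F|\le|E|/7$. There are thus at most $|E|/7$ newly wrong coordinates, and a round at least halves $|E|$. After six rounds the error has norm at most $\frac12\|y-x\|$.

*A well-behaved basis.* We need $B=\lfloor q/4\rfloor$ independent codewords that a matrix of bounded norm can produce from the pointer. Call a coordinate *frozen* on a subcode if it always equals 1 there. Whenever five unfrozen coordinates coincide throughout the subcode, restrict to the words in which they equal 1. This lowers the dimension by one and can happen at most $q/5$ times. The final subcode has dimension at least $3q/10$.

For a word $\chi$ of this subcode, let $\bar\chi$ be $\chi$ with its frozen coordinates set to zero. Distinct characters are orthogonal, so a uniform $\chi$ satisfies $\mathbb E\bar\chi\bar\chi^\top\preceq4I$.

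We choose $\chi_1,\dots,\chi_B$ by the barrier method of Batson et al. (2012). With $X_i=\sum_{j\le i}\bar\chi_j\bar\chi_j^\top$ and $a_i=32(q+i)$, we maintain
$$X_i\prec a_iI,\qquad\operatorname{tr}(a_iI-X_i)^{-1}\le1/32.$$
These hold for $i=0$. Given them for $i$, the matrix $Z=(a_{i+1}I-X_i)^{-1}$ satisfies $\operatorname{tr}Z+32\operatorname{tr}Z^2\le1/32$. By Markov's inequality, at least half of the words satisfy
$$\bar\chi^\top Z\bar\chi\le\tfrac12,\qquad\bar\chi^\top Z^2\bar\chi\le16\operatorname{tr}Z^2.$$
The earlier choices span less than half of the subcode, so we can take such a word outside their span. The first inequality gives $X_{i+1}\prec a_{i+1}I$. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}Z+\frac{\bar\chi^\top Z^2\bar\chi}{1-\bar\chi^\top Z\bar\chi}\le\frac1{32}.$$
At the end, the matrix with columns $\bar\chi_i$ has norm at most $\sqrt{40q}$.

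*The pointer.* Let $P$ be a random sign matrix with $n=C_1q$ rows and columns $p_0,\dots,p_B$. Let $P^+$ be its pseudoinverse. Choose the constant $C_1$ large and $\theta$ small. By (R1) and (R2), we can fix $P$ with all singular values in $[\sqrt{n/2},\sqrt{2n}]$ and with
$$\|PP^+e\|\le\sqrt{2/n}\,\|P^\top e\|\le\tfrac14\|e\|$$
whenever $e$ has at most $\theta n$ nonzero coordinates.

The vector $e=\operatorname{sat}(2y)-p_i$ has norm at most $2\|y-p_i\|$ and at most $4\|y-p_i\|^2$ nonzero coordinates. Hence $y\mapsto\operatorname{sat}(PP^+\operatorname{sat}(2y))$ halves the distance to $p_i$ within radius $c\sqrt q$.

In a state of $\mathcal X$, every module holds a codeword and a pointer $p_i$, and exactly one module has $i\ne0$. In $x_0$, the first module has pointer $p_1$ and every codeword is all ones. Running the two corrections side by side gives $\mathcal D$ and proves part 2.

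*The update.* If a matrix $Y$ with columns $y_i$ has norm $O(\sqrt q)$, then $YP^+$ has bounded norm and sends $p_i$ to $y_i$. The first layer of $\mathcal U$ can therefore compute the following.

- **The next pointer.** A module's own pointer contributes $p_{i+1}$ if $1\le i<B$, and $p_0$ otherwise. Its predecessor contributes $p_1-p_0$ if its pointer is $p_B$, and zero otherwise.
- **A write vector.** This is $\bar\chi_i$ if $i\ge1$, and zero otherwise.
- **An erase vector.** This is all ones if $i=1$, and zero otherwise.

The same layer copies the codeword and makes $q$ copies of $s$. The remaining layers act coordinatewise. They set a code bit to 1 if its erase entry is 1, and then flip it if both its write entry and $s$ equal $-1$.

Thus each module in turn erases its word and records $B$ inputs $s_1,\dots,s_B$ as $\prod_{i:s_i=-1}\chi_i$. The $\chi_i$ are independent, so this product determines the inputs. At least the last $(G-1)B$ inputs are retained. ∎

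To use the analog range of a pool, we pack $m$ signs into the number
$$z=\sum_{i=1}^m2\cdot3^{-i}x_i.$$
Packing takes one layer. Unpacking takes $2m$ layers, since $x_1=\operatorname{sat}(3z)$ and the remaining digits are encoded by $\operatorname{sat}(3z-2x_1)$.

Given $J\ge1$ and a large $m$, choose $q$ of order $Jm$ so that a module's state packs into $J$ numbers. Define the *processor*
$$\mathcal P=\mathrm{pack}\circ\mathcal U\circ\mathcal D^{C_2m}\circ\mathrm{unpack}.$$
It has depth $O(m)$ and width $O(Jm)$. Unpacking is $e^{O(m)}$-Lipschitz. Hence there are constants $C_2,C_3$ such that, with $\beta=e^{-C_3m}\sqrt J$ and $x\in\mathcal X$,
$$\|z-\mathrm{pack}\,x\|_*\le\beta\quad\Longrightarrow\quad\|\mathcal P(z,s)-\mathrm{pack}\,\mathcal U(x,s)\|_*\le\beta/2. \tag{7}$$
Such a $z$ also determines $x$, which is the limit of repeated correction after unpacking.

### 2.5 Long linear delays with occasional correction attain the bound

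**Proposition 5.** *There are $\nu_0,c,C>0$ such that the following holds if $K\le N$, $Kw\ge C$ and $\nu\le\nu_0$. There is a network of at most $N$ neurons with $|w_{ij}|\le w$ in which every population has at most $K$ neurons, at most $K$ presynaptic neurons in total, and a designated subspace of dimension at most $K\nu$. From a suitable initial state, and for every admissible $\zeta$, the state $r(t)$ determines the last $\min(t,L)$ inputs, where $L\ge cN\nu\log(1/\nu)$.*

*Proof.* Let $\omega\ge1$ and $0<c_0\le1$ be constants chosen below. Let $m$ be the largest integer such that $\delta=e^{-\omega m}$ satisfies $\delta^{500}\ge\nu$. Then $m$ is of order $\log(1/\nu)$, and is as large as needed when $\nu_0$ is small. Put
$$k_0=\lfloor c_0K\nu\rfloor\ge1,\qquad\ell=\lceil\delta^{-16}\rceil,\qquad\rho_0=\delta^{81}/3.$$
All stages will have dimension at most $k_0\le\delta^{500}K$ and size at least $\lfloor\delta K\rfloor$. Consequently $u\le\delta^{124}$. This gives (5) and $n\ge k/\varepsilon^2$ for every choice below.

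*Shift registers.* A register of width $J$ and length $\ell'\le\ell$ is one linear stage of dimension $k=J\ell'$, size $\lfloor K/10\rfloor$, precision $\delta^{27}$ and amplitude $\rho_0$. Split its output into blocks $z_1,\dots,z_{\ell'}\in\mathbb R^J$. Its input is $(z_0,z_1,\dots,z_{\ell'-1})$, where $z_0$ is supplied from outside.

Suppose that it starts from zero activity and that $z_0\in[-2,2]^J$ at all times. Set $z_0=0$ before the start. Induction on time, using (6), gives
$$\|z_i(t)-z_0(t-2i)\|\le Ci\,\delta^{27}\sqrt k\le C\delta^3\sqrt J. \tag{8}$$
The errors only add because $\psi$ is 1-Lipschitz. The same bound keeps the input norm below $3\sqrt k$, as (6) requires. By the table, the register's internal synapses are at most $C\sqrt k/K$.

We now close a loop through such registers. Let $z(t)$ be the signal at the entrance of the loop and $\Gamma$ the time for one lap. To define $r(0)$, start from zero activity at time $-\Gamma$ and run with $\zeta=0$ and dummy inputs. During this lap, replace $z(t)$ by the initial value specified below.

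*Case 1: $k_0\ge\ell$.* Put $J=\lfloor k_0/\ell\rfloor$ and $k=J\ell$. In each module the loop consists of:

1. a register of width $J$ and length $\ell$;
2. linear stages of dimension $J$ with the successive amplitudes $\delta^{89}/3,\delta^{88}/3,\dots,\delta^3/3$;
3. one ramp stage of amplitude $\delta^3/3$ for each layer of $\mathcal P$, padded to a common dimension of order $Jm$.

The stages in items 2 and 3 have precision $\delta$ and size $\lfloor\delta K\rfloor$. There are $O(m)$ of them, so a module has at most $K/2$ neurons. We use $G=\lfloor2N/K\rfloor\ge2$ modules.

By the table, the synapses from the register to the next relay are at most $C\delta^8k/(K\sqrt J)\le C\sqrt k/K$. All the remaining synapses are at most
$$C\delta^{-7}\sqrt{Jm}/K\le\sqrt k/K.$$
Since $\sqrt k/K\le\sqrt{c_0}\,w$, a small $c_0$ makes every synapse at most $w$.

The coordinates of $z(t)$ are pool means, so they lie in $[-1,1]$. By (8) and (6), items 1 and 2 delay $z$ with error at most $C\delta\sqrt J$. Each ramp stage adds an error $C\delta\sqrt{Jm}$, which later layers enlarge by at most $e^{O(m)}$. Hence, for a fixed $0<\tau<\Gamma$,
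$$\|z(t+\Gamma)-\mathcal P(z(t),s(t+\tau))\|_*\le e^{Cm}\delta\sqrt J.$$
The constant does not depend on $\omega$. Choose $\omega$ so that the right side is at most $\beta/2$.

Take the initial value $z=\mathrm{pack}\,x_0$. By (7), along each residue class of time modulo $\Gamma$, the signal stays within $\beta$ of the packed state of an error-free buffer. Each of these $\Gamma$ buffers receives every $\Gamma$th input and retains at least $cGJm$ of them. Since $\Gamma\ge2\ell$, together they retain at least $cGkm\ge cN\nu m$ consecutive inputs.

*Case 2: $k_0<\ell$.* The synapses may now be too weak for a ramp stage, but every coordinate is accurate and no code is needed. Use registers of width 1 and length $k_0$. By (8), a series of at most $1/\delta$ registers delays a number in $[-3/2,3/2]$ with error at most $\delta$.

Follow each series of $\lfloor1/\delta\rfloor$ registers by a quantizer. It is made of pools of $\lfloor K/10\rfloor$ neurons, each forming a population whose subspace is the constant vectors. Let $y$ be the output of the series. For each odd multiple $\vartheta$ of $2^{-m}$ in $(-1,1)$, take a homogeneous chain of pools that iterates
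$$f(x)=\mu(2x/g),\qquad\text{starting from }x=\delta^{98}(y-\vartheta).$$
Its synapses are at most $C/K$, and each pool mean is disturbed by at most $\delta^{124}$.

Since $f'(0)=2$ and $f$ is concave on $[0,\infty)$, it has a positive fixed point $x^*$ with $f'(x^*)<1$. If $|y-\vartheta|\ge\delta$, the starting modulus is at least $\delta^{99}$. It grows by a factor at least $3/2$ per pool until it reaches a constant, and then approaches $x^*$ geometrically, up to $O(\delta^{124})$. After $O(\log(1/\delta))$ pools, the output is $x^*\operatorname{sgn}(y-\vartheta)+O(\delta^2)$. For any $y$, its modulus is at most $x^*+O(\delta^2)$.

Divide these $2^m$ outputs by $x^*$ and average them through a binary tree of pools. Each pool receives $\rho_0$ times the average of two values, and its value is its mean divided by $g\rho_0$. The synapses are at most $C/K$, and the added error is $O(m\delta^{27})$. The result always lies in $[-1-\delta,1+\delta]$. If $y$ is at least $\delta$ from every $\vartheta$, the result is within $\delta$ of the nearest multiple of $2^{1-m}$ in $[-1,1]$. A quantizer has fewer than $1/\delta$ pools.

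Join as many series and quantizers as fit in $N$ neurons. If none fits, use one series of $\lfloor\min(1/\delta,N/K)\rfloor$ registers without a quantizer. In either case there are at least $cN/K$ registers, so $\Gamma\ge cN\nu$. Close the loop by setting $z(t)$ equal to one third of the final output plus $\frac23s(t)$, with initial value 0. All synapses are again at most $w$ when $c_0$ is small.

Inductively, every signal from the entrance reaches each quantizer within $2\delta$ of a multiple of $2^{1-m}/3$. Such multiples are at least $2^{-m}/3\ge3\delta$ from all the $\vartheta$. Only the first quantizer in a lap changes this nominal value, and it does so by at most $2^{-m}$. Therefore, with or without quantizers,
$$\big|z(t)-\tfrac13z(t-\Gamma)-\tfrac23s(t)\big|\le2^{-m}.$$
So $z(t)$ is within $2^{1-m}$ of $\sum_{i\ge1}2\cdot3^{-i}s(t-(i-1)\Gamma)$, summed over nonnegative times. Two such sums that first differ at term $i$ are at least $2\cdot3^{-i}$ apart. Hence $z(t)$ determines the first $\lfloor m/2\rfloor$ terms, and the loop again retains $cN\nu m$ consecutive inputs.

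*Decoding.* In both cases, the decoder starts from $r(t)$ and simulates one more lap with dummy inputs and $\zeta=0$, which is admissible. It reads $z(t),\dots,z(t+\Gamma-1)$. Each residue class has then absorbed all its real inputs and at most one dummy input. This costs at most $\Gamma$ of the retained inputs, which changes only the constant. ∎

### 2.6 The memory tolerates noise, lesions and binary synapses

We prove Theorem 2. Replacing $K$ by $\lfloor\nu_0K\rfloor$ changes $H$ and $\nu\log(1+1/\nu)$ by constant factors. We may therefore assume $\nu\le\nu_0$, with $\nu_0$ as small as needed, and use the network of Proposition 5. Three terms contribute to $\zeta$. We bound the projection of each by $\sqrt H/3$ in every population.

*Rounding.* The weights onto a population form a block with at most $K$ rows and $K$ columns. Round its entries independently to $\pm w$, preserving their means. By (R1), applied in its version for independent rows, some rounding changes the block by a matrix of norm at most $Cw\sqrt K$. Fix such a rounding for each block. For any $r\in[-1,1]^N$, the change in the population's mean response has norm at most
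$$CwK=C\nu^{1/4}\sqrt H\le\sqrt H/3.$$

*Lesions.* Overwriting at most $H/36$ neurons changes the activity by a vector of norm at most $\sqrt H/3$.

*Noise.* Given the past, Hoeffding's inequality bounds the probability that the noise exceeds $x$ in a fixed unit direction by $e^{-x^2/2}$. The unit sphere of a designated subspace has a $\frac12$-net with at most $5^{K\nu}$ points. The projected noise therefore exceeds $\sqrt H/3$ with probability at most
$$5^{K\nu}e^{-H/72}\le e^{-H/100},$$
because $K\nu=\sqrt\nu\,H$.

A union bound over at most $N$ populations and $e^{H/400}$ steps leaves a failure probability at most $e^{-H/400}$, by (2). Outside this event $\zeta$ is admissible, which proves Theorem 2. We may take $L\le N\le e^{H/400}$, so the lower bound in Theorem 1 follows as well. ∎

The proof allows the adversary $cH$ neurons in each population simultaneously.

### 2.7 Layered chains cannot exploit weak synapses

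Call a network *layered* if its synapses lead only from each layer to the next, and only the first layer receives input. The widths, signs and thresholds may be arbitrary.

**Proposition 6.** *A layered network with $N\ge2$ and $|w_{ij}|\le w$ has lifetime at most $C(Nw+\log N)$.*

*Proof.* Let $L\ge2$, and let layer $l$ have $n_l$ neurons. Couple two runs that differ only in $s(t-L)$ by using the same noise. Let $d_l$ be the expected $\ell_1$ distance between their activities in layer $l$ at time $t-L+l$. Then $d_1\le2N$. Since $\phi$ is monotone,
$$\mathbb E|\phi(h+\sigma\xi)-\phi(h'+\sigma\xi)|=|\mu(h)-\mu(h')|\le g|h-h'|,$$
so $d_{l+1}\le gwn_{l+1}d_l$.

At time $t$, only layer $L$ is affected. Its inputs differ by at most $wn_Ld_{L-1}$ in expected $\ell_1$ norm, and it receives fresh Gaussian noise. The total variation distance between the two laws of $r(t)$ is therefore at most
$$\frac{wn_Ld_{L-1}}\sigma\le CN\prod_{l=2}^L(gwn_l)\le CN\Big(\frac{gwN}{L-1}\Big)^{L-1}.$$
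Decoding requires this bound to be at least $0.8$. Hence either $L-1\le2gwN$ or $2^{L-1}\le CN$. ∎

## 3 Discussion

Under (2), the optimal lifetime per neuron is determined, up to constants, by the single number $Kw^2$. The table compares it with the limit for layered networks. The first two rows assume $K\ge\log^2N$.

| Synaptic strength | Layered networks | Optimum over all networks |
|---|---|---|
| $w=C/K$ | $O(N/K+\log N)$ | $\Theta(N\log K/K)$ |
| $w=1/\sqrt K$ | $O(N/\sqrt K)$ | $\Theta(N)$ |
| $w=1/\sqrt N$, $K=N$ | $O(\sqrt N)$ | $\Theta(N)$ |

Synapses of the strength used by Toyoizumi (2012), $w=1/\log N$, already give extensive memory when $K=\lfloor\log^2N\rfloor$. The optimal network combines the two regimes that his paper contrasted. Signals spend most of their time in the linear range, as in the distributed shift register of White et al. (2004), and pass occasionally through nonlinear correction. The balanced scaling was introduced to explain irregular firing. Here it is also the weakest scaling that permits a constant number of buffered bits per neuron.

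Several ingredients come from earlier work. Static memories with constant redundancy go back to Taylor (1968). Expander codes give such memories against adversarial faults (Chilappagari and Vasić, 2007), and give neural networks with exponentially many robust states (Chaudhuri and Fiete, 2017). These store a fixed word using a few strong connections per unit. Shafiei Kafraj et al. (2026) obtain exponentially many static memories by coupling threshold units through a larger randomly connected layer, which is close to our relay. Hänni et al. (2024) alternate computation in superposition with error correction for sparse Boolean circuits. Frady et al. (2018) analyze superposition buffers with saturating neurons, and Qian and Pehlevan (2026) study the weight cost of recalling a single stimulus. To our knowledge, none of these determines the optimal sequential lifetime under a bound on individual synapses.

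The pointer uses the projection rule of Personnaz et al. (1986), and the packing is a Cantor encoding of the kind used by Siegelmann and Sontag (1995). The upper bound combines the idea of determining modes (Foias and Prodi, 1967) with successive refinement by noisy measurements (Schalkwijk and Kailath, 1966).

The result has limitations. The constants in the construction are far too poor to give estimates for real circuits. The network uses synchronous updates, designed connectivity and tuned thresholds, and it starts from a prepared state. Its decoder is nonlinear and knows the time. We have not shown that the same order is attainable with linear readouts, from arbitrary initial states, or without the last condition in (2). The upper bound applies to all of these variants.

## References

- Barral, J. and Reyes, A. D. (2016). Synaptic scaling rule preserves excitatory–inhibitory balance and salient neuronal network dynamics. *Nat. Neurosci.* 19, 1690.
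- Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 1704.
- Chaudhuri, R. and Fiete, I. (2017). Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.
- Chilappagari, S. K. and Vasić, B. (2007). Reliable memories built from unreliable components based on expander graphs. arXiv:0705.0044.
- Foias, C. and Prodi, G. (1967). Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova* 39, 1.
- Frady, E. P., Kleyko, D. and Sommer, F. T. (2018). A theory of sequence indexing and working memory in recurrent neural networks. arXiv:1803.00412.
- Ganguli, S., Huh, D. and Sompolinsky, H. (2008). Memory traces in dynamical systems. *PNAS* 105, 18970.
- Hänni, K., Mendel, J., Vaintrob, D. and Chan, L. (2024). Mathematical models of computation in superposition. arXiv:2408.05451.
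- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.
- Personnaz, L., Guyon, I. and Dreyfus, G. (1986). Collective computational properties of neural networks: new learning mechanisms. *Phys. Rev. A* 34, 4217.
- Qian, W. and Pehlevan, C. (2026). Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697.
- Richardson, T. and Urbanke, R. (2008). *Modern Coding Theory*. Cambridge University Press.
- Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory* 12, 172.
- Shafiei Kafraj, M., Krotov, D. and Latham, P. E. (2026). A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.
- Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 132.
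- Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Trans. Inf. Theory* 42, 1710.
- Taylor, M. G. (1968). Reliable information storage in memories designed from unreliable components. *Bell Syst. Tech. J.* 47, 2299.
- Toyoizumi, T. (2012). Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Comput.* 24, 2678. arXiv:1203.3073.
- van Vreeswijk, C. and Sompolinsky, H. (1996). Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science* 274, 1724.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press. arXiv:1011.3027.
- White, O. L., Lee, D. D. and Sompolinsky, H. (2004). Short-term memory in orthogonal neural networks. *Phys. Rev. Lett.* 92, 148102.
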